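# Singular Values Determine the Optimal Number of Deterministic CQ Steps for the Multiple-Sets Split Feasibility Problem with a Fixed Point Constraint

Claude

*Autonomous unpublished manuscript*

**Abstract :** We study the multiple-sets split feasibility problem with a nonexpansive fixed point constraint in Hilbert spaces, when a solution lies within a known distance $R$ of the starting point. For every bounded linear operator $A\ne0$, we determine up to absolute constants how often a deterministic method must evaluate the split constraint at points $Ax$. Let $\sigma_k$ be the singular values of $A$, and put $\tau_m=\sup_k(e^{-m}\sigma_1\cdots\sigma_k)^{1/k}$. With projections, $O(m)$ evaluations give the residual $R\tau_m/m$. With subgradients bounded by $G$, they give the violation $GR\tau_m/\sqrt m$. We prove matching lower bounds, adjoining one coordinate to the target space in the first case. The algorithms need neither the norm nor the singular values of $A$. The other constraints are met to any given tolerance by separately counted steps that do not involve $A$. Arithmetic work, which includes finite-dimensional integrals, is not counted. We also obtain a strong convergence theorem, and the first-order rate $O(R^2\operatorname{tr}B/n^3)$ for convex functions whose curvature is bounded by a fixed trace class operator $B$.

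**Keywords :** multiple-sets split feasibility problem; CQ algorithm; fixed point problem; oracle complexity; singular values; strong convergence.

**2020 Mathematics Subject Classification :** 65K05; 90C25; 90C60; 47J25.

## 1 Introduction

The multiple-sets split feasibility problem (MSFP) of Censor et al. [1], combined with a fixed point constraint, asks for a point of

$$\Gamma:=\Big\{x\in F(T)\cap\bigcap_{i=1}^tC_i\ :\ Ax\in\bigcap_{j=1}^rQ_j\Big\}.\tag{1.1}$$

Here $H,K$ are real Hilbert spaces, $C_i\subset H$ and $Q_j\subset K$ are nonempty closed convex sets, $A:H\to K$ is a nonzero bounded linear operator, and $F(T)$ is the fixed point set of a nonexpansive mapping $T:H\to H$. The violation of the split constraint is measured by the proximity function

$$p(x):=\frac12\sum_{j=1}^r\lambda_j\|Ax-P_{Q_j}Ax\|^2,\qquad \lambda_j>0,\quad\sum_{j=1}^r\lambda_j=1.\tag{1.2}$$

We call $\sqrt{2p(x)}$ the *residual*.

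The CQ algorithm of Byrne [2] takes gradient steps whose length depends on $\|A\|$. Yang [3] replaced the sets by half-spaces built from subgradients, and López et al. [4] found a step size that avoids $\|A\|$. Kesornprom, Pholasa and Cholamjiak [5] adapted these ideas to (1.1).

**Algorithm 1.1.** [5] Let $p_n$ be the proximity function of the half-space relaxations of all the sets $C_i$ and $Q_j$ at $x_n$. For $\rho_n\in(0,4)$ and $\beta_n\in(0,1)$, put

$$y_n=x_n-\frac{\rho_np_n(x_n)\nabla p_n(x_n)}{\|\nabla p_n(x_n)\|^2+\|x_n-Tx_n\|^2},\qquad x_{n+1}=\beta_ny_n+(1-\beta_n)Ty_n.$$

They proved weak convergence of this scheme and strong convergence of a viscosity variant.

Such rules remove $\|A\|$ from the step size, but the norm still appears in the usual bounds on the number of steps. Suppose that a solution lies within distance $R$. For linear equations, a step of this type with constant $\rho_n$ has worst-case residual of order $\|A\|R/\sqrt n$ after $n$ steps (see [6]). Nesterov's method [7] gives $O(\|A\|R/n)$, which is optimal over all operators of a given norm [8]. However, an application comes with one operator, often a compact one. For linear equations, the conjugate gradient method then benefits from the decay of the singular values [9]. Its analysis uses polynomials in $A^*A$ and does not apply to general convex sets. This leads to the following question.

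*For a given operator $A$, how many steps does problem (1.1) require?*

We count two kinds of steps.

- A *CQ step* at $x$ computes $Ax$ and the projections $P_{Q_j}Ax$, and applies $A^*$ once. It yields $p(x)$ and $\nabla p(x)$.
- When $Q_j=\{q_j\le0\}$, a *relaxed CQ step* computes $Ax$, the values $q_j(Ax)$ and one subgradient, and applies $A^*$ once.

Let $\sigma_1\ge\sigma_2\ge\cdots$ be the singular values of $A$. For integers $m\geq1$ and real $\varrho>0$, define

$$\tau_m:=\sup_{k\ge1}\big(e^{-m}\sigma_1\cdots\sigma_k\big)^{1/k},\tag{1.3}$$

$$N(\varrho):=\min\{m:\varrho\tau_m\le m\},\qquad N'(\varrho):=\min\{m:\varrho\tau_m\le\sqrt m\}.\tag{1.4}$$

Up to constants in the value and the index, $\tau_m$ is the $m$th entropy number of $A$ [10].

In this paper, we answer the question for deterministic methods. The residual $\varepsilon$ can be reached in $O(N(R/\varepsilon))$ CQ steps. If the subgradients of the $q_j$ are bounded by $G$, then $\max_jq_j(Ax)\le\varepsilon$ can be reached in $O(N'(GR/\varepsilon))$ relaxed CQ steps. In the worst case, at least $N(R/\varepsilon)/10-1$ and $N'(GR/\varepsilon)/25-1$ steps, respectively, are necessary, even if $A$ is known. For the first lower bound we regard $A$ as an operator into $K\oplus\mathbb R$, which does not change its singular values.

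For example, $O(1+(\|A\|_{HS}R/\varepsilon)^{2/3})$ CQ steps suffice for a Hilbert–Schmidt operator and arbitrary convex sets. Evaluations of $T$ and of the functions defining the $C_i$ are bounded separately, and we claim no optimality for their number. Our constants are large and our iterates are defined by integrals, so the results concern oracle complexity rather than running time.

The bound $N$ contains both Nesterov's bound and the $d\log(1/\varepsilon)$ bound of the center of gravity method in dimension $d$ [11]. Bubeck and Lee [12] proposed combining these two kinds of methods. Liu et al. [13] exploited eigenvalue decay for quadratics and for functions with Lipschitz Hessians, a property that (1.2) generally lacks. Karmarkar, O'Carroll and Sidford [14] reduced the number of matrix-vector products for bilinear problems in which everything except the matrix is given explicitly. In our setting the sets $Q_j$ are also unknown. Bullins et al. [15] improved the oracle bounds for Lipschitz convex minimization when the domain and the Lipschitz condition have different geometries. Our result for relaxed steps is of that kind. Our main contribution is the accelerated bound, which is sharp for each singular value sequence and has no additional logarithmic factor.

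We use several known ideas. The outer iteration is modeled on accelerated level methods [16]. The potential is a weighted form of the Wills functional [17, 18], and the use of a determinant follows the second-order perceptron [19]. The lower bounds adapt the resisting oracle of [11] and the local smoothing idea of [20].

## 2 Preliminaries

We use the following notation.

- $\mathbb B$ is the closed ball in $H$ with center $u$ and radius $R>0$.
- $\log_+a=\max\{\log a,0\}$ and $a_+=\max\{a,0\}$.
- $\|\cdot\|_{HS}$ is the Hilbert–Schmidt norm.
- The constants in $O(\cdot)$ are absolute.

The singular values of $A$, which need not be compact, are

$$\sigma_k:=\sup_{V\subset K,\ \dim V=k}\ \min_{v\in V,\ \|v\|=1}\|A^*v\|,\tag{2.1}$$

with $\sigma_k=0$ for $k>\dim K$. The sequence $(\tau_m)$ is positive, nonincreasing and bounded by $\|A\|$. Taking logarithms in (1.3) shows that, for $\tau>0$,

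$$\tau\ge\tau_m\iff\sum_{k\ge1}\log_+(\sigma_k/\tau)\le m.\tag{2.2}$$

**Lemma 2.1.** *(i) [21] The marginals of an integrable log-concave function on a Euclidean space are log-concave.*

*(ii) [22, Lemma 5.5] A log-concave probability density on $\mathbb R$ with standard deviation $\varsigma$ is bounded by $1/\varsigma$.*

If $X$ has a density as in (ii), then the bound on the density gives $\mathbb E|X|\ge\varsigma/4$. Hence

$$\mathbb EX^2=\varsigma^2+(\mathbb EX)^2\le17(\mathbb E|X|)^2.\tag{2.3}$$

**Lemma 2.2.** [23, Theorem 3.3.14] *Let $\varphi:[0,\infty)\to\mathbb R$ be continuous, with $\varphi(0)=0$ and $s\mapsto\varphi(e^s)$ increasing and convex. For matrices $X,Y$ whose product is defined,*

$$\sum_i\varphi(\sigma_i(XY))\le\sum_i\varphi(\sigma_i(X)\sigma_i(Y)).$$

**Lemma 2.3.** [24] *If $T:H\to H$ is nonexpansive, $x_n$ converges weakly to $x$, and $\|x_n-Tx_n\|\to0$, then $x\in F(T)$.*

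**Lemma 2.4.** *For every linear map $W:\mathbb R^l\to K$, every $\mu>0$ and every $m\ge1$,*

$$\log\det(I+\mu^{-1}W^*AA^*W)\le2m+\mu^{-1}\tau_m^2\|W\|_{HS}^2.$$

*Proof.* Let $w_i$ be the singular values of $W$. By (2.1), the restriction of $A^*$ to the range of $W$ has $i$th singular value at most $\sigma_i$. By Lemma 2.2, the left side is at most $\sum_i\log(1+\sigma_i^2w_i^2/\mu)$. Each term is at most $2\log_+(\sigma_i/\tau_m)+\tau_m^2w_i^2/\mu$. Now use (2.2). □

Half the squared distance to a closed convex set has a 1-Lipschitz gradient. Therefore (1.2) satisfies the following condition, which is all that our upper bound uses.

**(H)** The function $p:H\to[0,\infty)$ is convex and differentiable, and

$$p(x+h)\le p(x)+\langle\nabla p(x),h\rangle+\tfrac12\|Ah\|^2,\qquad x,h\in H.$$

**Lemma 2.5.** *Under (H), for each $x$ there is a unique $y(x)\in\overline{A(H)}$ with $\nabla p(x)=A^*y(x)$. Moreover, $\|y(x)\|^2\le2p(x)$ and*

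$$\tfrac12\|y(x')-y(x)\|^2\le p(x')-p(x)-\langle\nabla p(x),x'-x\rangle,\qquad x,x'\in H.\tag{2.4}$$

*Proof.* Replace $h$ by $sh$ in (H), use $p\ge0$, and minimize over $s\in\mathbb R$. This gives $|\langle\nabla p(x),h\rangle|\le\sqrt{2p(x)}\|Ah\|$. The Riesz theorem on $\overline{A(H)}$ gives $y(x)$, its uniqueness and its norm bound. As a function of $x'$, the right side of (2.4) also satisfies (H), and its gradient is $A^*(y(x')-y(x))$. The norm bound for this function is (2.4). □

## 3 Main Results

### 3.1 Centers and Cuts

Fix $\mu>0$. A *state* consists of a nonempty closed convex set $\Omega\subset\mathbb B$ and a list $a_1,\dots,a_n\in H$, which may be empty. For $w\in\mathbb R^n$, put

$$\Phi(x,w):=\frac\mu2\|x-u\|^2+\frac12\sum_{j=1}^n(\langle a_j,x\rangle-w_j)^2,\qquad\phi(w):=\min_{x\in\Omega}\Phi(x,w),$$

and let $x(w)$ be the unique minimizer. The function $\phi$ is convex because $\Phi$ is jointly convex. The map $x(\cdot)$ is continuous by strong convexity. Since $\Omega$ is bounded, $e^{-\phi}$ is integrable.

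Define the *mass* and the *center* of the state by

$$Z:=(2\pi)^{-n/2}\int_{\mathbb R^n}e^{-\phi(w)}dw,\qquad z:=\mathbb E\,x(w)\in\Omega,\tag{3.1}$$

where $\mathbb E$ refers to the probability density proportional to $e^{-\phi}$. For $n=0$ there is no integration. In our algorithms $\Omega$ is the intersection of $\mathbb B$ with finitely many known half-spaces. Thus $x(w)$ solves a finite-dimensional convex program, and $z$ requires no evaluation of the problem data.

Let $Mx:=\mu x+\sum_j\langle a_j,x\rangle a_j$, and write $\|x\|_M^2:=\langle Mx,x\rangle$ and $\chi(a):=\langle M^{-1}a,a\rangle$. Optimality of $x(w)$ and the Cauchy–Schwarz inequality give

$$\Phi(x,w)\ge\phi(w)+\tfrac12\|x-x(w)\|_M^2\quad(x\in\Omega),\qquad\langle a,h\rangle^2\le\chi(a)\|h\|_M^2.\tag{3.2}$$

**Lemma 3.1.** *Every state has the following properties.*

*(i) $Z\ge e^{-\mu R^2/2}$.*

*(ii) Appending a vector $a$ to the list multiplies $Z$ by at most $\sqrt{1+\chi(a)}$.*

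*(iii) Let $\chi(a)\le1$ and $0<\theta\le1$. Replacing $\Omega$ by a nonempty closed convex subset of $\{x\in\Omega:\langle a,x-z\rangle\le-\theta\}$ multiplies $Z$ by at most $e^{-\theta^2/400}$.*

*Proof.* For (i), fix $x\in\Omega$ and integrate $e^{-\phi(w)}\ge e^{-\Phi(x,w)}$.

Let $\phi^+(w,s)$ be the function $\phi$ of the state with $a$ appended. Then

$$\phi(w)+\frac{(s-\langle a,x(w)\rangle)^2}{2(1+\chi(a))}\le\phi^+(w,s)\le\phi(w)+\frac{(s-\langle a,x(w)\rangle)^2}{2}.\tag{3.3}$$

The upper bound follows by taking $x=x(w)$. The lower bound follows from (3.2) by minimizing over the number $\langle a,x-x(w)\rangle$. Exponentiating the lower bound and integrating proves (ii).

For (iii), let $Y:=\langle a,x(w)-z\rangle$, so that $\mathbb EY=0$, and put $\beta:=\mathbb E|Y|+6/5$. We first bound $\mathbb EY^2$ in terms of $\beta$. By Lemma 2.1(i), the function

$$g(s):=\frac{1}{(2\pi)^{(n+1)/2}Z}\int e^{-\phi^+(w,\,s+\langle a,z\rangle)}dw$$

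is log-concave. By (3.3) and $\chi(a)\le1$,

$$\frac{1}{\sqrt{2\pi}}\,\mathbb Ee^{-(s-Y)^2/2}\le g(s)\le\frac1{\sqrt{2\pi}}\,\mathbb Ee^{-(s-Y)^2/4}.$$

Thus the integrals $I_k:=\int|s|^kg(s)\,ds$ satisfy

$$I_0\ge1,\qquad I_2\ge1+\mathbb EY^2,\qquad I_1\le\sqrt2\,(\mathbb E|Y|+2/\sqrt\pi)\le\sqrt2\beta.$$

Applying (2.3) to the density $g/I_0$ gives

$$1+\mathbb EY^2\le17I_1^2/I_0\le34\beta^2.$$

Put $V:=(\theta+Y)_+$. Then $2+\mathbb EV^2\le36\beta^2$. Since $\mathbb EY=0$, we also have

$$\mathbb EV\ge\max\{\theta,\tfrac12\mathbb E|Y|\}\ge\tfrac5{16}\theta\beta.$$

Every $x$ in the new set satisfies $\langle a,x(w)-x\rangle\ge\theta+Y$. By (3.2), the value $\phi(w)$ therefore increases by at least $V^2/2$. If $Z'$ is the new mass, the Cauchy–Schwarz inequality yields

$$1-\frac{Z'}Z\ge\mathbb E\big(1-e^{-V^2/2}\big)\ge\mathbb E\frac{V^2}{2+V^2}\ge\frac{(\mathbb EV)^2}{2+\mathbb EV^2}\ge\frac{\theta^2}{400}.$$

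This proves (iii). □

We change a state in two ways.

- A *recorded cut* with vector $a$ intersects $\Omega$ with $\{x:\langle a,x-z\rangle\le-1\}$ and then appends $a$ to the list.
- A *plain cut* of depth at least $\rho$ intersects $\Omega$ with a closed half-space at distance at least $\rho$ from $z$. The list is unchanged.

For the current list, define

$$\Lambda:=\log\det\big(I+\mu^{-1}(\langle a_i,a_j\rangle)_{i,j\le n}\big).$$

By the matrix determinant lemma, appending $a$ increases $\Lambda$ by $\log(1+\chi(a))$.

**Lemma 3.2.** *Start from $\Omega=\mathbb B$ and the empty list. Suppose that $\Omega$ is still nonempty after $n$ recorded cuts and $n'$ plain cuts of depth at least $\rho$, made in any order. Then*

$$n+n'\min\{1,\mu\rho^2\}\le400\big(\tfrac12\mu R^2+\Lambda\big).$$

*Proof.* Initially $Z=1$. For a plain cut, apply Lemma 3.1(iii) with $a$ equal to $\sqrt\mu$ times the outer unit normal and $\theta=\min\{1,\sqrt\mu\rho\}$. The cut decreases $\log Z$ by at least $\min\{1,\mu\rho^2\}/400$.

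A recorded cut changes $\log Z$ by at most $\log(1+\chi(a))-1/400$. When $\chi(a)\le1$, this follows from parts (ii) and (iii). When $\chi(a)>1$, it follows from part (ii), because shrinking $\Omega$ cannot increase $Z$ and $\frac12\log2>1/400$. Sum these estimates and use part (i). □

### 3.2 Complexity Theorems

Let $C_i=\{x:c_i(x)\le0\}$, where $c_i$ is continuous and convex. Assume that the subgradients of the $c_i$ on $\mathbb B$ have norm at most $G_c>0$. This bound is used only in the analysis. Put $\kappa:=11000$.

**Algorithm 3.3.** Choose $u\in H$ and $R,\varepsilon,\delta>0$, and put $\delta':=\delta^2/(2R+\delta)$. Perform the following run for $m=1,2,4,\dots$ until the algorithm stops.

At the start of a run, set $\Omega=\mathbb B$, empty the list, and put

$$\mu=\kappa m/R^2,\qquad s=m\varepsilon^2,\qquad k=0,\qquad x_0=u.$$

**Step 1.** If $\Omega=\emptyset$, stop and report that $\Gamma\cap\mathbb B=\emptyset$. Otherwise, if $\Lambda>\kappa m$, abandon the run. Otherwise compute the center $z$.

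**Step 2.** If $c_i(z)>\delta$ for some $i$, take $\xi\in\partial c_i(z)$ and make the plain cut

$$\{x:c_i(z)+\langle\xi,x-z\rangle\le0\}.$$

Otherwise, if $\|z-Tz\|>\delta'$, make the plain cut

$$\{x:\|x-Tz\|\le\|x-z\|\}.$$

After either cut, go to Step 1.

**Step 3.** Make a CQ step at

$$v:=\frac{k^2x_k+(2k+1)z}{(k+1)^2},$$

and compute

$$D:=p(v)+\langle\nabla p(v),z-v\rangle,\qquad\Delta:=(k+1)^2p(v)-k^2p(x_k).$$

The last term is zero when $k=0$.

- If $(2k+1)D+\Delta\le s$, *accept*: put $x_{k+1}=v$ and increase $k$ by one. If now $k=m$, stop and return $x_m$. Otherwise repeat Step 3.
- If $(2k+1)D+\Delta>s$, *reject*: make the recorded cut with $a=\nabla p(v)/D$ and go to Step 1.

**Theorem 3.4.** *Let $p$ be given by (1.2). More generally, let $p$ satisfy (H), and replace the split constraint in (1.1) by $p(x)=0$. Put $N:=N(R/\varepsilon)$.*

*Algorithm 3.3 stops after $O(N)$ evaluations of $(p,\nabla p)$. It either correctly reports that $\Gamma\cap\mathbb B=\emptyset$, or returns $\bar x\in\mathbb B$ such that*

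$$\sqrt{2p(\bar x)}\le\varepsilon,\qquad\max_ic_i(\bar x)\le\delta,\qquad\|\bar x-T\bar x\|\le\delta.$$

*With $\rho:=\min\{\delta/G_c,\delta'/2\}$, Step 2 is executed $O(N+R^2\rho^{-2}\log(2N))$ times.*

*Proof.* We divide the proof into four parts.

*Part 1: the two outcomes of Step 3.* Let $y(\cdot)$ be as in Lemma 2.5, and put

$$X:=\frac{k^2}2\|y(v)-y(x_k)\|^2.$$

Since $(2k+1)(z-v)=k^2(v-x_k)$, inequality (2.4) gives

$$(2k+1)D=\Delta+k^2\big[p(x_k)-p(v)-\langle\nabla p(v),x_k-v\rangle\big]\ge\Delta+X.$$

Combining this with the acceptance test, we obtain

$$2\Delta+X\le s\quad\text{on acceptance},\qquad 2(2k+1)D>s+X\quad\text{on rejection}.\tag{3.4}$$

In particular, $D>0$ on rejection. The recorded cut is then $\{x:p(v)+\langle\nabla p(v),x-v\rangle\le0\}$, which contains every zero of $p$. The cuts in Step 2 contain $C_i$ and $F(T)$, respectively. Hence $\Omega\supset\Gamma\cap\mathbb B$ at all times, and a report of emptiness is correct.

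Let $X_l$ be the value of $X$ when $x_{l+1}$ is accepted. Summing the first inequality in (3.4) yields

$$2k^2p(x_k)+\sum_{l<k}X_l\le ks.\tag{3.5}$$

Thus a returned point satisfies $2p(x_m)\le s/m=\varepsilon^2$.

The returned point is a convex combination $\bar x=\sum_l\omega_lz_l$ of centers that passed Step 2. Hence $\bar x\in\mathbb B$ and $c_i(\bar x)\le\delta$. We also have $\|T\bar x-z_l\|\le\|\bar x-z_l\|+\delta'$ and $\sum_l\omega_l\|\bar x-z_l\|^2\le R^2$. Therefore

$$\|T\bar x-\bar x\|^2=\sum_l\omega_l\big(\|T\bar x-z_l\|^2-\|\bar x-z_l\|^2\big)\le2R\delta'+\delta'^2\le\delta^2.$$

*Part 2: the length of a run.* Before every cut, $\Omega\neq\emptyset$ and $\Lambda\le\kappa m$. Plain cuts have depth at least $\rho$, except that a cut with $\xi=0$ empties $\Omega$ and ends the algorithm. Apply Lemma 3.2 to the state before the last cut. Every run makes

$$n\le600\kappa m+1\le601\kappa m\tag{3.6}$$

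recorded cuts, and at most $1+600\max\{\kappa m,R^2/\rho^2\}$ plain cuts. It also makes at most $m$ acceptances.

*Part 3: the structure of the recorded vectors.* Fix a moment of a run at which $n$ cuts have been recorded. For the points accepted so far, put $g_l:=l\,y(x_l)$. Define

$$d_1:=g_1,\qquad d_{l+1}:=g_{l+1}-\frac{l+1}{l}\,g_l=(l+1)\big(y(x_{l+1})-y(x_l)\big).$$

Extend the sequence $(g_l)$ up to index $m$ by requiring the remaining $d_l$ to be zero. We have $\|d_1\|^2\le2p(x_1)\le s$, and $\|d_{l+1}\|^2\le8X_l$ for accepted steps with $l\ge1$. By (3.5),

$$\sum_{l=1}^m\|d_l\|^2\le9ms.\tag{3.7}$$

Regarding lists of vectors as columns, we may write

$$[d_1,\dots,d_m]=[g_1,\dots,g_m]L.$$

The $m\times m$ matrix $L$ is upper bidiagonal, with diagonal entries $1$ and superdiagonal entries $-(l+1)/l$. Thus $\det L=1$ and $\|L\|_{HS}^2\le5m$.

A recorded vector has the form $a=A^*b$ with $b=y(v)/D$. If it was recorded when $k\ge1$, write

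$$b=\frac{\theta}{s}\,g_k+e,\qquad\theta:=\frac{s}{kD},\qquad e:=\frac{y(v)-y(x_k)}{D}.$$

By (3.4), $kD>(s+X)/6$. Hence

$$0\le\theta\le6,\qquad\|e\|^2=\frac{2X}{(kD)^2}\le\frac{72X}{(s+X)^2}\le\frac{18}s.$$

If it was recorded when $k=0$, then $D=p(v)>s/2$ and $\|b\|^2\le2/D<4/s$. In this case take $\theta=0$ and $e=b$.

It follows that $[b_1,\dots,b_n]=WU$, where

$$W:=[d_1/s,\dots,d_m/s,e_1,\dots,e_n],\qquad U:=\begin{pmatrix}L^{-1}\Theta\\ I_n\end{pmatrix}.$$

Here $\Theta$ is an $m\times n$ matrix with at most one nonzero entry in each column, and its entries lie in $[0,6]$. By (3.7),

$$\|W\|_{HS}^2\le\frac{9m+18n}{s}.\tag{3.8}$$

*Part 4: a run with $m\ge N$ is never abandoned.* Put $J:=I+\mu^{-1}W^*AA^*W$. Since $U^*U\ge I$,

$$e^\Lambda=\det\big(I+\mu^{-1}U^*W^*AA^*WU\big)\le\det(U^*JU)\le\det(U^*U)\det J.$$

For the last inequality, factor $U$ as an isometry times $(U^*U)^{1/2}$. Then use eigenvalue interlacing and $J\ge I$.

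Sylvester's determinant identity, $\det L=1$ and the arithmetic–geometric mean inequality give

$$\det(U^*U)=\det\big(I_m+L^{-1}\Theta\Theta^*(L^{-1})^*\big)=\det(LL^*+\Theta\Theta^*)\le(5+36n/m)^m.$$

If $m\ge N$, then $R\tau_m\le m\varepsilon$, so $\tau_m^2/(\mu s)\le1/\kappa$. Lemma 2.4 and (3.8) now yield

$$\Lambda\le m\log(5+36n/m)+2m+\frac{9m+18n}{\kappa}.$$

By (3.6), the right side is at most $(20+2+1+10818)m<\kappa m$. Hence the run is not abandoned.

Only runs with $m<2N$ can therefore occur. Their values of $m$ sum to less than $4N$, and there are $O(\log(2N))$ of them. The stated counts follow from Part 2. □

In particular, suppose that $\Gamma\cap\mathbb B\ne\emptyset$. The choice $\varepsilon=R\tau_m/m$ shows that this residual is attained in $O(m)$ CQ steps.

We next treat the half-space relaxation used in [3, 5]. Let $Q_j=\{y:q_j(y)\le0\}$, where $q_j$ is continuous and convex. Assume that the subgradients of the $q_j$ on $A(\mathbb B)$ have norm at most $G>0$.

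**Algorithm 3.5.** Proceed as in Algorithm 3.3, with Step 3 replaced by the following step.

**Step 3′.** If $q_j(Az)\le\varepsilon$ for all $j$, stop and return $z$. Otherwise choose $j$ with $q_j(Az)>\varepsilon$ and $\zeta\in\partial q_j(Az)$. Make the recorded cut with $a=A^*\zeta/q_j(Az)$, and go to Step 1.

**Theorem 3.6.** *Algorithm 3.5 stops after $O(N'(GR/\varepsilon))$ relaxed CQ steps. It either correctly reports that $\Gamma\cap\mathbb B=\emptyset$, or returns $\bar x\in\mathbb B$ such that*

$$\max_jq_j(A\bar x)\le\varepsilon,\qquad\max_ic_i(\bar x)\le\delta,\qquad\|\bar x-T\bar x\|\le\delta.$$

*The bound on Step 2 in Theorem 3.4 holds with $N$ replaced by $N'(GR/\varepsilon)$.*

*Proof.* By the subgradient inequality, each recorded cut contains $A^{-1}(Q_j)$. A returned point passed Steps 2 and 3′, and $\delta'\le\delta$. This proves correctness. Part 2 of the preceding proof applies without change.

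The recorded vectors are $A^*b_l$ with $\|b_l\|\le G/\varepsilon$. If $m\ge N'(GR/\varepsilon)$, apply Lemma 2.4 with $W=[b_1,\dots,b_n]$. Together with (3.6), it gives

$$\Lambda\le2m+\frac{\tau_m^2nG^2R^2}{\kappa m\varepsilon^2}\le2m+\frac n\kappa\le603m.$$

Such a run is not abandoned, and the counts follow as before. □

### 3.3 Optimality Theorem

In this section, a *method* is any deterministic rule that chooses its queries and its output from the preceding answers. It may know $A$, $u$ and $R$, and its computations are unrestricted. The hard instances have $t=r=1$, $C_1=H$ and $T=I$.

Write $\tilde Ax:=(Ax,0)\in K\oplus\mathbb R$. The operators $A$ and $\tilde A$ have the same singular values.

**Theorem 3.7.** *Fix $A\ne0$, $u\in H$, $R,G>0$ and an integer $n\ge0$, and put $\nu:=n+1$.*

*(i) Consider a method that makes at most $n$ queries for the value and a subgradient of a function $q$ on $K$. There is a convex $G$-Lipschitz function $q$, with a subgradient oracle, such that $q(Ax^*)\le0$ for some $x^*\in\mathbb B$, while the output $\bar x$ satisfies*

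$$q(A\bar x)\ge\frac{GR\tau_{3\nu}}{5\sqrt\nu}.$$

*(ii) Consider a method that makes at most $n$ queries $x\mapsto P_Q\tilde Ax$. There is a polyhedron $Q\subset K\oplus\mathbb R$ such that $\tilde Ax^*\in Q$ for some $x^*\in\mathbb B$, while the output satisfies*

$$d(\tilde A\bar x,Q)\ge\frac{R\tau_{3\nu}}{10\nu}.$$

*Consequently, guaranteeing accuracy $\varepsilon$ requires $n+1\ge N'(GR/\varepsilon)/25$ in (i), and $n+1\ge N(R/\varepsilon)/10$ in (ii).*

*Proof.* By translation and scaling, assume that $u=0$ and $G=1$. We may assume that exactly $n$ queries are made. Put $\tau:=0.9\,\tau_{3\nu}$.

*Choice of coordinates.* By (1.3), $\sigma_1\cdots\sigma_k>e^{3\nu}\tau^k$ for some $k$. Choose nearly optimal subspaces in (2.1) for the indices $1,\dots,k$, and take the singular value decomposition of $A^*$ on their sum. We obtain orthonormal families $f_1,\dots,f_k\in K$ and $e_1,\dots,e_k\in H$ with

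$$A^*f_i=s_ie_i,\qquad s_i>0,\qquad s_1\cdots s_k>e^{3\nu}\tau^k.$$

Since $\log8<3$, we have $\sum_{s_i\ge\tau}\log_8(s_i/\tau)>\nu$. Hence there are integers $n_i\ge0$ with sum $\nu$ such that $8^{n_i-1}\le s_i/\tau$ whenever $n_i\ge1$. Discard the indices with $n_i=0$. At most $\nu$ indices remain.

For $w\in K$, write $w_i=\langle f_i,w\rangle$. For $0\le l<n_i$, put

$$\beta_{il}:=\frac34\cdot\frac{s_iR}{\sqrt\nu}\cdot4^{-l}.$$

Signs $\eta_{il}\in\{-1,1\}$ will be chosen below. They determine the numbers $t_{i0}:=0$ and $t_{i,l+1}:=t_{il}-\eta_{il}\beta_{il}$. Define

$$h_{il}(w):=2^{-l}\big(\eta_{il}(w_i-t_{il})+\tfrac23\beta_{il}\big),\qquad\bar h_{il}(w):=2^{-l}\big(|w_i-t_{il}|+\tfrac23\beta_{il}\big).$$

The affine functions $h_{il}$ are 1-Lipschitz. For every choice of signs,

$$h_{il}\le\bar h_{il},\qquad\bar h_{i,l+1}\le\bar h_{il},\qquad\bar h_{il}\ge\frac{s_iR}{2\cdot8^l\sqrt\nu}\ge\frac{\tau R}{2\sqrt\nu}.\tag{3.40}$$

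The middle inequality follows from $|w_i-t_{i,l+1}|\le|w_i-t_{il}|+\beta_{il}$.

Put $x^*:=\sum_i(t_{i,n_i}/s_i)e_i$. Since $|t_{i,n_i}|\le s_iR/\sqrt\nu$, we have $x^*\in\mathbb B$. Moreover, $(Ax^*)_i=t_{i,n_i}$ and

$$\eta_{il}(t_{i,n_i}-t_{il})\le-\beta_{il}+\tfrac13\beta_{il}.$$

Thus $h_{il}(Ax^*)\le0$ for all $i$ and $l$.

*Choice of signs.* Let $w^j\in K$ be the $j$th query in (i), or the image under $A$ of the $j$th query in (ii). Let $w^\nu:=A\bar x$.

When $w^j$ is presented, consider for each $i$ the first level $l<n_i$ whose sign has not been chosen, if there is one. Its function $\bar h_{il}$ is already determined. Among these pairs $(i,l)$, select one that maximizes $\bar h_{il}(w^j)$. Choose its sign so that $h_{il}(w^j)=\bar h_{il}(w^j)$, and call the resulting affine function $h_j$. By (3.40), regardless of the later choices,

$$h_j(w^j)\ge\frac{\tau R}{2\sqrt\nu},\qquad h_{j'}(w^j)\le h_j(w^j)\quad(j'>j).$$

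Put $\omega:=1-1/(2\nu)$ and

$$q^j:=\max_{j'\le j}\omega^{j'-1}h_{j'},\qquad q:=q^\nu,\qquad\alpha_j:=q^j(w^j).$$

Then $q$ is convex and 1-Lipschitz, and $q(Ax^*)\le0$. Since $\omega^{\nu-1}\ge1/2$,

$$\alpha_j\ge\frac{\tau R}{4\sqrt\nu}.\tag{3.41}$$

At $w^j$, every later piece of $q$ is at most $\omega\alpha_j=\alpha_j-\alpha_j/(2\nu)$. All pieces are 1-Lipschitz, so

$$q(w)=q^j(w)\quad\text{whenever }\|w-w^j\|\le\alpha_j/(4\nu).\tag{3.42}$$

*Proof of (i).* Answer the $j$th query with the value of $q^j$ and the gradient of its first active piece. By (3.42), the same rule applied to $q$ gives the same answer. Inequality (3.41) with $j=\nu$ proves (i).

*Proof of (ii).* Define

$$Q^j:=\{(w,s):q^j(w)\le2\sqrt\nu\,s\},\qquad Q:=Q^\nu\subset Q^j.$$

Then $\tilde Ax^*\in Q$. Answer the $j$th query with the projection $(w',s')$ of $(w^j,0)$ onto $Q^j$.

Since $(w^j,\alpha_j/(2\sqrt\nu))\in Q^j$, we have $|s'|\le\alpha_j/(2\sqrt\nu)$. The vector $(w^j-w',-s')$ is a nonnegative combination of normals $(g,-2\sqrt\nu)$ with $\|g\|\le1$. Hence

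$$\|w^j-w'\|\le\frac{s'}{2\sqrt\nu}\le\frac{\alpha_j}{4\nu}.$$

By (3.42), $(w',s')\in Q$. It is therefore also the projection onto $Q$, so all answers are consistent with $Q$.

The function $(w,s)\mapsto q(w)-2\sqrt\nu\,s$ is $\sqrt{5\nu}$-Lipschitz. Thus

$$d(\tilde A\bar x,Q)\ge\frac{\alpha_\nu}{\sqrt{5\nu}}\ge\frac{R\tau_{3\nu}}{10\nu}.$$

Finally, $(\tau_m)$ is nonincreasing. Accuracy $\varepsilon$ therefore implies $GR\tau_{25\nu}\le\varepsilon\sqrt{25\nu}$ in (i), and $R\tau_{10\nu}\le10\nu\varepsilon$ in (ii). The last assertion follows from (1.4). □

### 3.4 Strong Convergence Theorem

Algorithm 3.3 can detect that its radius is too small. This gives strong convergence with a small additional cost. We keep the assumptions of Theorem 3.4 and assume that $\Gamma\cap\mathbb B\ne\emptyset$.

**Algorithm 3.8.** Choose positive sequences $\varepsilon_n\to0$ and $\delta_n\to0$. At stage $n$, use Algorithm 3.3 with tolerances $\varepsilon_n,\delta_n$ as follows.

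Call it with radius $R$, store the returned point, and put $l_-=0$ and $l_+=n$. While $l_+-l_->1$, call it with radius $lR/n$, where $l=\lfloor(l_-+l_+)/2\rfloor$. If it returns a point, store that point and put $l_+=l$. Otherwise put $l_-=l$. Let $u_n$ be the last stored point.

**Theorem 3.9.** *The sequence $(u_n)$ converges strongly to $P_\Gamma u$. The point $u_n$ satisfies the conclusions of Theorem 3.4 with tolerances $\varepsilon_n,\delta_n$. It is computed with $O(N(R/\varepsilon_n)\log(2n))$ CQ steps.*

*Proof.* Stage $n$ makes $O(\log(2n))$ calls, each with radius at most $R$. This gives the count and the tolerances.

Throughout the stage, $l_-R/n\le d(u,\Gamma)$. Hence

$$\|u_n-u\|\le d(u,\Gamma)+R/n.$$

By weak lower semicontinuity of $p$ and the $c_i$, and by Lemma 2.3, every weak cluster point of $(u_n)$ lies in $\Gamma$. Its distance from $u$ is at most $d(u,\Gamma)$, so it equals $P_\Gamma u$. Thus $u_n-u$ converges weakly to $P_\Gamma u-u$, and the norms converge as well. Strong convergence follows. □

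### 3.5 Smooth Convex Minimization

Theorem 3.4 also applies to minimization when the optimal value is unknown. This includes minimizing (1.2) when the split constraints are inconsistent.

**Corollary 3.10.** *Let $B\ne0$ be a bounded positive semidefinite operator on $H$. Let $f:H\to\mathbb R$ be convex and differentiable, with a minimizer in $\mathbb B$, and suppose that*

$$f(x+h)\le f(x)+\langle\nabla f(x),h\rangle+\tfrac12\langle Bh,h\rangle,\qquad x,h\in H.$$

*Define $N$ using $A=B^{1/2}$. Given $u$, $R$ and $\eta>0$, a deterministic method that knows neither $B$ nor $\min f$ finds $\bar x$ with $f(\bar x)-\min f\le\eta$ using*

$$O\Big(N\big(R\sqrt{8/\eta}\big)\log\big(2+\|B\|R^2/\eta\big)\Big)$$

*evaluations of $(f,\nabla f)$. If $B$ has finite trace, the same method uses $O\big(1+(R^2\operatorname{tr}B/\eta)^{1/3}\big)$ evaluations.*

*Proof.* We maintain a point $\bar x$ and numbers $\ell,\gamma$ with

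$$\ell\le\min f\le f(\bar x)\le\ell+\gamma.$$

Start with $\bar x=u$, $\gamma=R\|\nabla f(u)\|$ and $\ell=f(u)-\gamma$. Since $\nabla f$ is $\|B\|$-Lipschitz and vanishes at a point of $\mathbb B$, initially $\gamma\le\|B\|R^2$.

While $\gamma>\eta$, put

$$p:=\psi\circ(f-\ell),\qquad\psi(s):=\big(\sqrt s-\sqrt\gamma/2\big)_+^2.$$

The function $\psi$ is convex and nondecreasing, with Lipschitz derivative. It vanishes on $[0,\gamma/4]$, and $\psi'(s)+2s\psi''(s)=1$ for $s>\gamma/4$.

Let $\varphi$ be the restriction of $f-\ell$ to a line with direction $h$. Then $0\le\varphi''\le\|Ah\|^2$ almost everywhere. By Lemma 2.5, $\varphi'^2\le2\varphi\|Ah\|^2$. Hence $0\le(\psi\circ\varphi)''\le\|Ah\|^2$ almost everywhere, and $p$ satisfies (H).

Run Algorithm 3.3 without Step 2, with $\varepsilon^2=\gamma/8$. If it returns a point, that point satisfies $f-\ell\le9\gamma/16$, and we take it as the new $\bar x$. Otherwise $\min f>\ell+\gamma/4$, and we increase $\ell$ by $\gamma/4$. In either case, replace $\gamma$ by $3\gamma/4$. The maintained inequalities remain valid.

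Each stage costs $O(N(R\sqrt{8/\gamma}))$ evaluations, which proves the first bound. Since $\log_+a\le a^2$, equation (2.2) gives

$$\tau_m\le\|A\|_{HS}/\sqrt m,\qquad N(\varrho)\le\big\lceil(\|A\|_{HS}\varrho)^{2/3}\big\rceil.\tag{3.43}$$

If $B$ has finite trace, then $\|A\|_{HS}^2=\operatorname{tr}B$ and $\gamma\le R^2\operatorname{tr}B$. A stage therefore costs $O((R^2\operatorname{tr}B/\gamma)^{1/3})$ evaluations. Summing this geometric series proves the second bound. □

## 4 Examples

In this section, we evaluate the optimal step counts for several spectra. Write $\varrho=R/\varepsilon$ for CQ steps and $\varrho=GR/\varepsilon$ for relaxed CQ steps.

**Example 4.1.** Equation (2.2) gives the orders in Table 1 as $\varrho\to\infty$. By Theorems 3.4, 3.6 and 3.7, every entry is both an upper and a lower bound for deterministic methods. The constants in the second row depend on $\alpha$.

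**Table 1:** Optimal numbers of steps

| Singular values | $\tau_m$ | CQ steps | Relaxed CQ steps |
|---|---|---|---|
| $\sigma_k=1$ for all $k$ | $1$ | $\varrho$ | $\varrho^2$ |
| $\sigma_k=k^{-\alpha}$, $\alpha>0$ | $m^{-\alpha}$ | $\varrho^{1/(1+\alpha)}$ | $\varrho^{2/(1+2\alpha)}$ |
| $\sigma_k=e^{-k}$ | $e^{-\sqrt{2m}}$ | $\log^2\varrho$ | $\log^2\varrho$ |
| $\sigma_1=\dots=\sigma_d=1$, $\sigma_{d+1}=0$ | $e^{-m/d}$ | $d\log\varrho$ | $d\log\varrho$ |

**Example 4.2.** Let $H=K=L^2(0,1)$ and $(Ax)(s)=\int_0^sx$. Then $\sigma_k=2/((2k-1)\pi)$. For arbitrary closed convex sets $Q_j$, Algorithm 3.3 needs $O(1+\varrho^{1/2})$ CQ steps, whereas Nesterov's bound is of order $\varrho$. Algorithm 3.5 needs $O(1+\varrho^{2/3})$ relaxed steps, whereas the usual subgradient bound is of order $\varrho^2$.

**Example 4.3.** For any $A$ and any $k\ge0$, equation (2.2) gives

$$N(\varrho)\le1+\sigma_{k+1}\varrho+k\log_+(\|A\|\varrho).$$

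Thus each large isolated singular value costs only a logarithmic number of CQ steps. In particular, $N(\varrho)=o(\varrho)$ as $\varrho\to\infty$ for every compact operator.
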